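\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\fm}{\mathfrak m}
\newcommand{\kk}{\mathsf k}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title[Bounded factorization into elementary column transformations]{Bounded Factorization of Stochastic Matrices into Elementary Column Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{elementary column transformation, probability simplex, finite connectivity, Markov embedding problem, bang-bang representation}
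\subjclass[2020]{15B51, 15A23, 60J27, 93B03}

\begin{abstract}
An elementary column transformation (ECT) moves a fraction of the mass of one state to another. One probability vector in $\mathbb R^n$ can be carried to any other by $n-1$ ECTs. We prove that a bound depending only on $n$ survives when the same ECTs act on all columns of a matrix: every product of $n\times n$ ECTs, and every limit of such products, is a product of $N(n)$ ECTs. The bound does not depend on the determinant and covers singular limits. In particular, every transition matrix of a time-inhomogeneous continuous-time Markov chain on $n$ states is a product of $N(n)$ elementary factors. This extends Robert's uniform bound for three states to every dimension. It also shows that these matrices form a semialgebraic set and that their embedding problem is decidable.
\end{abstract}

\maketitle

\section{Introduction}

We study a reachability problem on the set $\Delta_n^m$ of $n\times m$ column-stochastic matrices. An \emph{elementary column transformation} (ECT) is a matrix
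\[
T_{i,j}(\alpha)=I+\alpha(e_i-e_j)e_j^{\T},\qquad i\ne j,\quad 0\le\alpha\le1 .
\]
Given $U\in\Delta_n^m$, we ask how large $k$ must be for
\begin{equation}\label{eq:reach}
V=T_{i_k,j_k}(\alpha_k)\cdots T_{i_1,j_1}(\alpha_1)\,U
\end{equation}
to cover every matrix that can be reached from $U$, either exactly or in the limit.

The motivation comes from the algorithm of Cai, Ding, Li and Huang \cite{CDLH} for semi-nonnegative independent component analysis. They justify ECT updates by a \emph{finite connectivity} property: for $m=1$, $n-1$ steps suffice in \eqref{eq:reach}. They also consider applying each ECT to all columns, as Jacobi-type methods do with plane rotations, and observe that some matrices are then unreachable. This leaves open whether the reachable matrices have finite connectivity.

Earlier work falls into three groups. First, a stochastic matrix is \emph{embeddable} if it is a transition matrix of a time-inhomogeneous continuous-time Markov chain \cite{Goodman}. Such matrices are limits of products of ECTs, known there as Poisson matrices. Johansen \cite{Johansen} proved that interior points of the embeddable set are finite products. Second, for $n=3$, Johansen and Ramsey \cite{JR} obtained finite products for all embeddable matrices, with a bound depending on the determinant. Frydman \cite{Frydman} showed that six factors do not always suffice, and Robert \cite{Robert} recently proved that seven do. See \cite{BS} for a survey. Third, vom Ende and Shahbeigi \cite{ES} bound factorization lengths for $n\le3$ with a larger generating set, and Owen, Kolchinsky and Wolpert \cite{OKW} study the use of empty states as buffers. We know of no bound for $n\ge4$ that is independent of the matrix.

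A simple example shows why local rewriting does not settle the question. With $x_{ij}(t)=I+tE_{ij}$, we have
\[
x_{12}(a)x_{23}(b)=x_{23}(b)x_{12}(a)x_{13}(ab).
\]
Reversing the product $x_{23}(b)x_{12}(a)$ in this way requires a negative coefficient. In $(x_{31}x_{23}x_{12})^k$ every adjacent pair is of this second kind. Moreover, long products approach singular matrices, so a bound near the identity does not give a uniform bound.

Our main contributions are the following.
\begin{itemize}
\item For every $n$, the semigroup generated by ECTs is closed, and each of its elements is a product of $N(n)$ ECTs (Theorem~\ref{thm:main}).
\item Every embeddable matrix has a representation with $N(n)$ factors, and embeddability is decidable (Corollary~\ref{cor:embed}).
\item Problem \eqref{eq:reach} has finite connectivity with a bound independent of $m$, $U$ and $V$ (Corollary~\ref{cor:connect}).
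\end{itemize}
The number $N(n)$ is computable, but the proof gives no useful estimate for it.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:frame} states the main results and reduces them to two cases, which are solved in Sections~\ref{sec:stable} and~\ref{sec:grow}. Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Matrix entries are written $X(u,v)$, and indices are called \emph{states}. Inequalities, absolute values and positivity are entrywise. The all-ones vector and matrix are $\one$ and $J$, and $E_{ij}$ is a matrix unit. The matrix $d_i=I-E_{ii}$ is an \emph{erasure}.

\subsection{Projective diameter}
For a positive matrix $X$, let
\[
\varrho(X)=\max_{a,b,c,d}\log\frac{X(a,b)X(c,d)}{X(a,d)X(c,b)} .
\]
It is invariant under transposition and positive diagonal scalings. If $G,H\ge0$ and $GXH$ is positive, then $\varrho(GXH)\le\varrho(X)$. By Birkhoff's theorem, $\tanh(\varrho/4)$ is submultiplicative \cite{Seneta}. If $X$ is row-stochastic, two entries in one column differ by a factor at most $e^{\varrho(X)}$.

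\subsection{Orders of magnitude}
We organize limiting arguments in a nonprincipal ultrapower $R$ of $\mathbb R$. This is a countably saturated real closed field. Ordinary integers and reals are called \emph{standard}.

Let $\cO$ be a convex subring of a real closed field, with maximal ideal $\fm$. There is a real closed subfield $\kk\subseteq\cO$ that maps isomorphically onto $\cO/\fm$ \cite{DL}. The \emph{residue} $\bar x\in\kk$ of $x\in\cO$ is defined by $x-\bar x\in\fm$. Elements of $\cO\setminus\fm$ are \emph{units}. For $x,y\ge0$, we write $x\lesssim y$ if $x\in\cO y$, and $x\asymp y$ if $x\lesssim y\lesssim x$. These relations apply entrywise to matrices. We write $X\equiv Y\pmod{\fm w}$ if $X(u,v)-Y(u,v)\in\fm w(u,v)$ for all $u,v$. The trivial case, in which $\cO$ is the whole field and $\fm=0$, is allowed.

By the Tarski--Seidenberg theorem, first-order statements about products of a fixed number of matrices transfer between real closed fields \cite{BCR}.

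\section{General factorization framework}\label{sec:frame}

\subsection{Words and flexible products}
A \emph{letter} is a nonnegative $n\times n$ matrix with at most one nonzero off-diagonal entry. It has the form $Dx_{ij}(t)D'$ with $D,D'\ge0$ diagonal and $t\ge0$. A \emph{word} is a finite sequence of letters $x_1,\dots,x_\ell$, and $X_{[s,t]}=x_{s+1}\cdots x_t$. We regard $x_t(u,v)$ as the weight of an \emph{arc} from state $u$ at time $t-1$ to state $v$ at time $t$. Entries of products are then sums of path weights.

Let $\cS_N$ be the set of products of $N$ letters, and let $\cS=\bigcup_N\cS_N$. Let $\Sigma$ be the set of matrices $X(1)D$, where $D$ is positive diagonal and
\begin{equation}\label{eq:ode}
\dot X=XQ,\qquad X(0)=I,
\end{equation}
with $Q\ge0$ bounded, measurable and zero on the diagonal.

A matrix $P$ is \emph{flexible} if $P+PYP\in\cS$ for all sufficiently small $Y$. A nonsingular flexible matrix is an interior point of $\cS$. Flexibility is preserved by transposition and by multiplication on either side by elements of $\cS$.

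\begin{theorem}[Bounded factorization]\label{thm:main}
For every $n$ there are integers $N(n)$ and $K(n)$ such that:
\begin{itemize}
\item[(A)] $\cS=\cS_{N(n)}$, this set is closed, and it contains $\Sigma$;
\item[(B)] every product of $K(n)$ positive elements of $\cS$ is flexible.
\end{itemize}
Every column-stochastic element of $\cS$ is a product of $N(n)$ ECTs.
\end{theorem}

\begin{corollary}[Embeddable matrices]\label{cor:embed}
A column-stochastic matrix is embeddable if and only if it is a nonsingular product of $N(n)$ ECTs. The embeddable matrices form a semialgebraic set. One algorithm decides embeddability for matrices of every size with algebraic entries.
\end{corollary}

\begin{corollary}[Finite connectivity]\label{cor:connect}
If $V$ is a limit of matrices of the form \eqref{eq:reach} with $U$ fixed, then $V$ has that form with $k=N(n)$. Hence every continuous objective attains its infimum over the matrices reachable from $U$ within $N(n)$ steps.
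\end{corollary}

The proof is by induction on $n$, the case $n=1$ being trivial. \emph{From now on, Theorem~\ref{thm:main} is assumed in all dimensions below $n$.}

\subsection{Auxiliary factorizations}
The next three lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Elementary facts]\label{lem:basic}\leavevmode
\begin{itemize}
\item[(i)] Given a word, put $h_t=X_{[t,\ell]}\one$ and $x'_t(u,v)=x_t(u,v)h_t(v)/h_{t-1}(u)$, with a zero row if $h_{t-1}(u)=0$. These letters are substochastic, $X_{[0,\ell]}=\Diag(h_0)x_1'\cdots x_\ell'$, and no subword increases in rank. If $h_0>0$, the zero rows can be replaced by rows of $I$ without changing the product. In particular, $\cS_\ell$ is closed.
\item[(ii)] Let $w\ge0$ and $w^2\le Cw$. Suppose $|M|\le Cyw$, and $M\ge yw/C$ off the diagonal. If $y>0$ is small in terms of $C$ and $n$, then $I+M\in\cS_{n^2}$.
\item[(iii)] A singular product of $\ell$ letters and any number of permutation matrices lies in $\cS_{\ell+4n}$.
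\end{itemize}
\end{lemma}

A word is \emph{split} by nonempty proper sets of states $A(0),\dots,A(\ell)$ if all its arcs between these sets and their complements vanish.

\begin{lemma}[Split words]\label{lem:split}
There is $N_1=N_1(n)$ with the following properties.
\begin{itemize}
\item[(i)] The product of a split word lies in $\cS_{N_1}$.
\item[(ii)] Suppose $|A(t)|$ is minimal at $t=0$ and $t=\ell$. Suppose also that it attains its maximum $q$ at $K(q)+1$ times, between any two consecutive ones of which the $A$-block of the product is positive. Then the total product stays in $\cS_{N_1}$ when its $A$-block $X_A$ is replaced by $X_A+X_AYX_A$, for all small $Y$.
\end{itemize}
\end{lemma}

The next lemma recovers the small singular values lost in a low-rank approximation.

\begin{lemma}[Rank completion]\label{lem:rank}
Let $W$ be the product of a word of length $\ell$ having four disjoint subwords of rank at most $r\ge1$. Let $G=I+\eta J$ with $0<\eta\le\eta_0(n)$. There is $N'=N'(n,\ell)$ such that:
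\begin{itemize}
\item[(i)] if $W$ has rank $r$, every $P$ close enough to $GWG$ with $\det P\ge0$ lies in $\cS_{N'}$;
\item[(ii)] if $W$ has entries in $\cO$, $\bar W$ has rank $r$ and $\eta$ is a unit, every $P\equiv GWG\pmod{\fm J}$ with $\det P\ge0$ lies in $\cS_{N'}$.
\end{itemize}
\end{lemma}

\subsection{Products with a fixed order of magnitude}
Consider an infinite concatenation of words of standard length, called \emph{blocks}, with products $X_0,X_1,\dots$. Suppose that
\begin{equation}\label{eq:tame}
X_i\cdots X_j\asymp w\ne0\qquad\text{for all }i\le j .
\end{equation}
Then $w^2\asymp w$. A state is \emph{critical} if $w(u,u)\asymp1$. Critical states form \emph{clusters} under the relation $w(u,v)w(v,u)\asymp1$. A path with $n+1$ steps repeats a state, so
\begin{equation}\label{eq:critical}
w(a,b)\asymp\max_{c\text{ critical}}w(a,c)w(c,b).
\end{equation}
We name each cluster by one of its states $c$ and define the \emph{flow}
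\begin{equation}\label{eq:flow}
\varphi^c_t(u)=X_{[0,t]}(c,u)\,X_{[t,\ell]}(u,c)/X_{[0,\ell]}(c,c).
\end{equation}
Here $\ell$ is any block boundary at least one block after $t$. The set $A_c(t)$ of states whose flow is a unit does not depend on $\ell$.

\begin{lemma}[Opening a product]\label{lem:tame}
Assume \eqref{eq:tame}, with $w\asymp1$ inside each cluster. Assume that, for each cluster $c$, the residue of the corresponding diagonal block of $X_i\cdots X_j$ has a rank $r_c$ independent of $i,j$. Assume also that $A_c(t)$ is a proper set for all large $t$. Put $r=\sum_c r_c$. Then there are standard $T$ and $\ell$, a unit $y>0$ and a matrix
\[
W\equiv X_0\cdots X_T\pmod{\fm w}
\]
of rank $r$ with the following property. Whenever $|A-I|,|A'-I|\le yw$, the matrix $AWA'$ is the product of a word of length $\ell$ having four disjoint subwords of rank $r$.
\end{lemma}

The proof is in Appendix~\ref{app:tame}.

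\subsection{Reduction to two cases}
The main step is part (B) for factors of bounded length.

\begin{proposition}\label{prop:key}
For every $L$ there is $K$ such that every product of $K$ positive elements of $\cS_L$ is flexible.
\end{proposition}

Suppose this fails. Over $R$ there are then positive matrices $P_1,\dots,P_\omega\in\cS_L$, with $\omega$ infinite, such that \emph{no consecutive subproduct is flexible}. For a \emph{window} $(p,q)$ with $p<q$, put $\xi(p,q)=1+\varrho(P_{p+1}\cdots P_q)$. Enlarging a window does not increase $\xi$.

\begin{lemma}[Dichotomy]\label{lem:dich}
After shifting the indices, and possibly transposing and reversing the sequence, one of the following holds. All indices below are standard and nonnegative.
\begin{itemize}
\item[(S)] \emph{Stable case.} There are $q_0<q_1<\cdots$, $\xi_0\in R$ and a standard $C$ such that $\xi_0/C\le\xi(q_i,q_j)\le\xi_0$ for all $i<j$.
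\item[(G)] \emph{Growing case.} For every window $\mathcal I$, every standard $C>0$ and every $p$, some $q>p$ satisfies $\xi(p,q)\le\xi(\mathcal I)/C$.
\end{itemize}
\end{lemma}

\begin{proof}
For each origin infinitely far from both ends, record which inequalities $2\xi(p,q)\le\xi(q,s)$ hold, for standard $p<q<s$. By saturation, the records form a compact shift-invariant set. Take a minimal nonempty closed invariant subset. Let $\mathcal E_m$ be its closed subset on which $2\xi(-m,0)\le\xi(0,s)$ for all $s>0$.

If some $\mathcal E_m$ has interior, every orbit visits it at arbitrarily negative positions. Going left, we can therefore halve the value of $\xi$ as often as we wish. This gives (G) for the reversed sequence.

Otherwise, Baire's theorem gives a record whose orbit avoids every $\mathcal E_m$. For each window $(p,q)$ there is then $s>q$ with $\xi(q,s)<2\xi(p,q)$. If (G) fails, there are $\mathcal I,C,p$ with $\xi(p,q)>\xi(\mathcal I)/C$ for all $q>p$. Every sufficiently large $q$ then has a successor $s$ with $\xi(\mathcal I)/C<\xi(q,s)<2\xi(\mathcal I)$, and (S) follows.
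\end{proof}

The next two sections exclude both cases and so prove Proposition~\ref{prop:key}. In both, Lemma~\ref{lem:basic}(i) lets us assume that all letters are row-stochastic. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} and its corollaries.

\section{Solving the stable case}\label{sec:stable}

For a positive infinitesimal $\theta$, let $\ord x\in[-\infty,\infty]$ be the standard part of $\log|x|/\log\theta$. We first record an approximate shortening result, proved in Appendix~\ref{app:tame}.

\begin{lemma}[Compression]\label{lem:compress}
Let $a$ be a real matrix with $a(u,v)=\min_z\{a(u,z)+a(z,v)\}$. Suppose $a(c,c)=a(d,d)=0<a(c,d)+a(d,c)$ for some $c,d$. There are standard $N_2$ and $g>0$ with the following property. If a word of standard length has product $X$ with $|\ord X-a|\le gJ$, then some $X'\in\cS_{N_2}$ agrees with $X$ up to entrywise relative errors of order at least $g$.
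\end{lemma}

\begin{proposition}
Case \textup{(S)} is impossible.
\end{proposition}

\begin{proof}
Renumber the $q_i$ as $0,1,\dots$, and let $X(p,q)$ be the product over a window.

Suppose first that $\xi_0$ is finite. By Birkhoff's theorem, long products are diagonal scalings of matrices as close to $J$ as any standard tolerance. The matrix $J$ lies in $\cS$: collect all mass in one state and then distribute it. A positive multiple of $J$ is a product of four rank-one words, and $GJG$ is a multiple of $J$. Lemma~\ref{lem:rank}(i) shows that long products are flexible, a contradiction. We may therefore take $\theta=e^{-\xi_0}$ to be infinitesimal.

\emph{Step 1: limiting exponents.}
Let the diagonal matrix $D_q\ge I$ scale each column of $X(q-1,q)$ whose maximum is below $\theta^3$ so that its maximum becomes $\theta^3$. Put $P(p,q)=X(p,q)D_q$. Its entries lie in $[\theta^4,1]$, and
\[
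P(p,s)\le P(p,q)P(q,s)\le(1+n\theta^2)P(p,s).
\]
By Ramsey's theorem, along a subsequence of boundaries $\ord P(p,q)$ converges to a real matrix $a$ as $p\to\infty$, uniformly in $q>p$. It satisfies $a(u,v)=\min_z\{a(u,z)+a(z,v)\}$.

Use the ring $\cO=\{x:\ord x\ge0\}$ and put $w=\theta^a$ entrywise. There are at least two clusters. Otherwise \eqref{eq:critical} would give $\varrho(P(p,q))/\xi_0\to0$ in standard part, contrary to (S).

Let $a^*$ be $a$ with its diagonal replaced by zero, and put $\pi_u=n^{-1}\sum_z a^*(u,z)$. Then $a(u,v)+\pi_v-\pi_u$ is nonnegative, and it vanishes exactly when $u$ and $v$ lie in one cluster. After conjugating by $\Diag(\theta^{\pi_u})$, we may assume that $a$ itself has this property.

Along a further subsequence, the order of the largest minor of each size in each cluster block converges in $[0,\infty]$. Let $r_c$ be the largest size with limit zero in cluster $c$, and put $r=\sum_c r_c$. For large $p$, all $(r+1)$-minors of $P(p,q)$ have order bounded below by a positive constant. Since $P(p,s)=P(p,q)D_q^{-1}P(q,s)$, the Cauchy--Binet formula makes these orders tend to infinity along a sparser subsequence.

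\emph{Step 2: a sequence with exact exponents.}
Compress the late matrices $P(p,p+1)$ by Lemma~\ref{lem:compress}. Countable saturation now gives blocks $X_0,X_1,\dots$ of length $N_2$ with the following properties. Every $X_i\cdots X_j$ has exponent matrix exactly $a$ and cluster ranks $r_c$. It is congruent modulo $\fm w$ to a nonflexible matrix with nonnegative determinant whose $(r+1)$-minors have infinite order.

The sets $A_c(t)$ of different clusters are nonempty and disjoint by \eqref{eq:disjoint} below. Hence Lemma~\ref{lem:tame} applies. Let $W$ be the matrix it provides, and let $P\equiv W\pmod{\fm w}$ be the corresponding nonflexible matrix.

\emph{Step 3: correcting the errors.}
Choose $r_c$ rows and $r_c$ columns in each cluster with a unit minor. Let $P'$ be the rank-$r$ matrix that agrees with $P$ in all chosen rows and columns. The entries of $P-P'$ have infinite order.

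Let $W^+$ be the inverse of the chosen $r\times r$ submatrix of $W$, placed in the transposed position and padded with zeros. Define $P'^+$ in the same way. Cycles through distinct clusters have weight in $\fm$, so $|W^+|,|P'^+|\lesssim w$. A direct calculation gives $P'=AWA'$, where
\[
A=I+(P'-W)W^+,\qquad A'=I+P'^+(P'-P'W^+W).
\]
Both factors are congruent to $I$ modulo $\fm w$.

Take $G=I+\eta J$, where $\eta>0$ has finite order larger than every entry of $a$. By Lemma~\ref{lem:tame}, $G^{-1}P'G^{-1}$ is the product of a word of standard length with four disjoint subwords of rank $r$. Apply Lemma~\ref{lem:rank}(ii) with the larger ring $\{x:\ord x>-\infty\}$. It gives $P+PYP\in\cS$ whenever the entries of $Y$ have infinite order. Thus $P$ is flexible, a contradiction.
\end{proof}

\section{Solving the growing case}\label{sec:grow}

In case (G), small transition weights keep increasing along the word, and compression is too inaccurate. We show instead that no first-order multiplier can persist while they increase.

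\begin{proposition}
Case \textup{(G)} is impossible.
\end{proposition}

\begin{proof}
All values $\xi(\mathcal I)$ are infinite. The elements $x$ with $|x|\le e^{-\xi(\mathcal I)}$ for some standard window $\mathcal I$ form the maximal ideal $\fm$ of a convex subring $\cO$. Condition (G) implies that
\begin{equation}\label{eq:G}
\text{for all $p$ and $0<\varepsilon\in\fm$, some $q$ satisfies }e^{-\varrho(P_{p+1}\cdots P_q)}\ge\varepsilon .
\end{equation}

\emph{Step 1: a two-sided variation.}
By Ramsey's theorem, regroup the word into blocks so that all products of consecutive blocks have residues with the same zero pattern and the same cluster ranks. Let $w$ be the corresponding $0$--$1$ matrix.

We apply Lemma~\ref{lem:tame} to the residue word over $\kk$, with the trivial ring. Its last hypothesis holds. Indeed, if some $A_c(t)$ contained every state at two distant times, the product between them would have only unit entries. An enclosing window would then have $\varrho\le\xi(\mathcal I)/2$ for every $\mathcal I$, including itself, which is impossible.

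Let $Y$ be the product of the resulting initial blocks. For a small unit $y>0$, put $Z_s=I+(y+s)w$, where $|s|\le y/2$. These matrices lie in $\cS_{n^2}$ by Lemma~\ref{lem:basic}(ii). Lemmas~\ref{lem:tame} and~\ref{lem:rank}(ii) give a standard $N'$ such that
\[
(I+\eta J)\,YZ_0^{-1}(I+\eta J)\in\cS_{N'}
\]
for all small positive units $\eta$. The set of such $\eta$ is semialgebraic, so it also contains a positive element of $\fm$. Fix that element and put
\[
\Gamma(s)=(I+\eta J)YZ_0^{-1}(I+\eta J)Z_s .
\]
Thus $\Gamma(s)$ is a word of fixed standard length, and $\Gamma(0)=AYA'$ with $\|A-I\|,\|A'-I\|\lesssim\eta$.

\emph{Step 2: choice of scales.}
Number the letters after $Y$ as $x_1,x_2,\dots$, and let $t_0$ be the end of their first block. Choose $\varepsilon_0\in\fm$ larger than $\sqrt\eta$ and than all entries of $x_1,\dots,x_{t_0}$ that lie in $\fm$. For $j=1,\dots,n^2+1$, use \eqref{eq:G} to choose a boundary $s_j>t_{j-1}$ with
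\[
e^{-\varrho(X_{[0,s_j]})}\ge\varepsilon_{j-1}^{1/3}.
\]
Let $t_j$ be the next boundary. Choose $\varepsilon_j\in\fm$ such that $\varepsilon_j^{t_j}\ge\varepsilon_{j-1}^{1/3}$ and such that $\varepsilon_j^2$ exceeds all entries of $x_1,\dots,x_{t_j}$ that lie in $\fm$.

Put $T=t_{n^2+1}$ and $\gamma=\varepsilon_{n^2+1}^{1/3}$. By \eqref{eq:G}, the blocks after time $T$ have an initial product whose columns can be scaled to give a matrix $Z$ with entries in $[\gamma,1]$. We shall prove that $(I+Y')YX_{[0,T]}Z\in\cS$ whenever $\|Y'\|\le\eta$. This contradicts nonflexibility.

\emph{Step 3: multipliers.}
Call this target matrix $P$. Define
\[
\Theta(u)=(I+\Diag(u_{aa}))\prod_{a\ne b}x_{ab}(u_{ab}),
\]
where $u_{ab}\ge0$ for $a\ne b$ and the small numbers $u_{aa}$ have either sign. Put
\[
\Phi=A_1\Theta(u_-)\Gamma(s)A_2\Theta(u_0)x_1\Theta(u_1)\cdots x_T\Theta(u_T)Z\,\Theta(u_*).
\]
For $M>0$, minimize
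\[
\|A_1-I\|+\|A_2-I\|+\sqrt\eta\,\|(s,u)\|+M\|\Phi-P\|^2
\]
over a closed bounded set of admissible parameters of unit size, using Frobenius norms. There is a choice with $\Phi=P$ and value $\lesssim\eta$. Hence the minimizer is within a unit multiple of $\sqrt\eta$ of $(A_1,A_2,s,u)=(I,I,0,0)$. If $A_1=A_2=I$ at the minimizer for every $M$, then $P$ lies in the closure of a fixed $\cS_\ell$, and we are done.

Otherwise, fix a minimizer with $(A_1,A_2)\ne(I,I)$. To each place in the product $\Phi$ attach the matrix
\[
B=(\text{right part})\cdot2M(\Phi-P)^{\T}\cdot(\text{left part}).
\]
Inserting $I+E$ there changes the last term of the objective by $\tr(BE)$ to first order. At least one $B$ has norm at least $1/2$. Divide all these matrices by their largest norm. The first-order conditions then give matrices $B_0,\dots,B_T$ satisfying, up to errors $\lesssim\varepsilon_0$,
\begin{equation}\label{eq:mult}
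0\le B_t\le J,\qquad B_t(v,v)=0,\qquad B_{t-1}x_t=x_tB_t,\qquad\tr(B_0w)=0 .
\end{equation}
The last equation comes from $s$, since $Z_s^{-1}w\asymp w$. Changing the matrices by the permitted error, we make the first two conditions exact.

Let $B_*$ be the multiplier at the end, and let $F$ be the product from any other insertion place to the end. Then $BF=FB_*$ up to the same error, and the entries of $F$ lie in $[\gamma/2,2]$. Summing over columns compares every row sum of $B$ with the sum of all entries of $B_*$, within a factor $\lesssim\gamma^{-1}$. It follows that
\begin{equation}\label{eq:rows}
\text{every row of $B_0$ has an entry }\gtrsim\gamma^2 .
\end{equation}

\emph{Step 4: contradiction.}
Choose $j$ such that no entry of $B_0$ lies in $(\varepsilon_{j-1},\varepsilon_j)$. Let $D$ be the $0$--$1$ matrix marking the entries that are at least $\varepsilon_j$. Then $\tr(Dw)=0$, and every row of $D$ is nonzero.

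Obtain $h_t$ from $x_t$ by deleting the entries in $\fm$. Since $x_t$ is stochastic, at most one nonzero entry is deleted. For $t_0\le t\le s_j$, define
\[
H_t=h_{t+1}\cdots h_{t_j},\qquad Y_t=X_{[0,t]},\qquad\tau(t)=\tr(H_tDY_t).
\]
We have $H_tw\asymp H_t$ and $Y_t\lesssim wY_t+\varepsilon_0J$. We claim that
\begin{equation}\label{eq:persist}
\varepsilon_jH_tDw\lesssim B_tH_t .
\end{equation}
Indeed, $B_0X_{[0,t_j]}=X_{[0,t_j]}B_{t_j}$ up to errors $\lesssim\varepsilon_0$. Deleting the small entries costs $\lesssim\varepsilon_j^2$, so $wB_{t_j}\gtrsim\varepsilon_jDw$. Multiply by $H_t$ and use $H_tB_{t_j}=B_tH_t$, again with errors $\lesssim\varepsilon_j^2$. Nonzero entries of $H_tDw$ are units, so \eqref{eq:persist} follows.

For $t>t_0$, let $v$ be a state such that $x_t-h_t$ vanishes outside column $v$. Then
\[
\sum_{u\ne v}(H_tDY_t)(u,u)\le\tau(t-1).
\]
For the remaining diagonal entry, \eqref{eq:persist} and $B_t(v,v)=0$ give
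\begin{align*}
\varepsilon_j(H_tDY_t)(v,v)
&\lesssim\sum_{u\ne v}B_t(v,u)(H_tY_t)(u,v)+\varepsilon_0
\le\sum_{u\ne v}(H_tY_tB_t)(u,u)+\varepsilon_0\\
&\lesssim\sum_{u\ne v}(H_tB_0Y_t)(u,u)+\varepsilon_0
\lesssim\tau(t-1)+\varepsilon_{j-1}.
\end{align*}
The last step uses $B_0\le D+\varepsilon_{j-1}J$. Also, $\tau(t_0)\lesssim\tr(Dw)+\varepsilon_0=\varepsilon_0$. Iteration yields
\[
\tau(s_j)\lesssim\varepsilon_j^{-t_j}\varepsilon_{j-1}\le\varepsilon_{j-1}^{2/3}.
\]
On the other hand, take a critical state $b$ and a state $a$ with $D(b,a)=1$. Then
\[
\tau(s_j)\gtrsim Y_{s_j}(a,b)\ge e^{-\varrho(Y_{s_j})}Y_{s_j}(b,b)\gtrsim\varepsilon_{j-1}^{1/3}.
\]
These bounds are incompatible because $\varepsilon_{j-1}\in\fm$.
\end{proof}

\section{Conclusions}\label{sec:con}

Common ECT updates have finite connectivity in every dimension: whatever can be reached by arbitrarily many updates, or by continuous redistribution of mass, can be reached by $N(n)$ updates. A dimension count gives $N(n)\ge n(n-1)$. We have not determined the growth of $N(n)$ or given an efficient factorization algorithm. The proof uses transfers between all pairs of states, so it does not cover transfers restricted to a prescribed graph.

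\appendix

\section{Proofs of the auxiliary factorizations}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
In (i), the factors $h_t$ telescope. Each new subproduct is a rescaling of the old one with some rows and columns deleted. If $h_0>0$, no nonzero path from time $0$ reaches a zero row. Closedness follows from compactness of the substochastic letters.

For (ii), Gaussian elimination has pivots near one and changes each entry of $M$ by $O(y^2w)$. It gives an $LDU$ factorization with nonnegative factors. The two triangular factors need $n(n-1)$ letters in total.

For (iii), some letter contains an erasure as a factor. Move all permutations next to it by conjugating the other letters. Its empty state can serve as a buffer, so any permutation of the remaining contents takes at most $2n$ moves. Each move is a letter.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
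If $A(t)$ is constant, the word is a direct sum and the induction hypothesis gives both claims. Otherwise some letter has a zero diagonal entry. The product is singular, as is the perturbed product in (ii). We may therefore use permutations, by Lemma~\ref{lem:basic}(iii).

Let $p$ and $q$ be the minimum and maximum of $|A(t)|$. The $A(t-1)\times A(t)$ submatrix of a letter, padded with zeros, is a $q\times q$ letter times a permutation. Thus the $A$-part is a word with permutations in dimension $q<n$. The complementary part is one in dimension $n-p<n$.

Suppose $|A|=p$ at both ends. Cut the complementary part at a time when $|A|=q$, and call its two products $C_1,C_2$. Up to permutations, the total product is
\[
(I_p\oplus C_1)(X_A\oplus I_{n-q})(I_p\oplus C_2).
\]
By (A) in lower dimensions, each factor can be implemented on $n$ states with boundedly many letters. In the situation of (ii), part (B) in dimension $q$ allows the stated perturbation of $X_A$.

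For a general word, cut at the first and last times when $|A|=p$. Apart from two letters, the outer pieces have a larger minimum. Downward induction on $p$ finishes (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We use the Schur complement identity in this form: every matrix near $I_r\oplus0$ is $A(I_r\oplus F)A'$, with $A,A'$ near $I$ and $F$ small. The matrix $G$ is interior to $\cS_{n^2}$ by Lemma~\ref{lem:basic}(ii), so it absorbs factors near $I$. In proving (i), we may therefore replace $W$ by any sufficiently close matrix of rank $r$. Below, ``bounded'' means bounded in terms of $n$ and $\ell$.

\emph{Step 1: corank one.}
Let $Z$ be a word of corank at most one, and let $G_1,G_2$ be nonsingular interior points of $\cS_{n^2}$. Every matrix $C$ near $G_1ZG_2$ with $\det C\ge0$ is a word of bounded length. This is clear if $Z$ is nonsingular. Otherwise, adding $\delta I$ to every letter of $Z$ produces every small nonnegative determinant. Two nearby matrices with equal determinant differ by factors near $I$, by the Schur complement identity.

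Fix a transposition $\Pi$. If $Z$ is singular, then $Z\Pi$ is also a word of bounded length. Hence a nearby $C$ with $\det C<0$ is such a word times $\Pi$.

\emph{Step 2: making the factors adjustable.}
Divide the word into four groups of rank $r$. Refine each group into nonsingular letters and single erasures. At any place in a group, let $Q$ and $Q'$ be the products before and after that place within the group.

After each erasure, insert $I+\delta Q'J$ with $\delta$ small. This is a word by Lemma~\ref{lem:basic}(ii), and we merge it with the erasure. It multiplies the group on the right by $I+\delta JQ'$. Since $QQ'\ne0$, no prefix now has a zero column.

Between consecutive factors, and at both ends of each group, insert two factors of the form $I+\delta JQ$ with a much smaller $\delta$. They are interior points of $\cS_{n^2}$, and each multiplies the group on the left by a matrix near $I$. All group ranks, and the total rank, remain $r$.

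We now have a product $C_1\cdots C_k$ in which every factor is as in Step~1. Any product of nearby factors with nonnegative determinant is a word of bounded length. If the determinant is positive, the copies of $\Pi$ are even in number and cancel after conjugation. If it is zero, use Lemma~\ref{lem:basic}(iii). It remains to prove that multiplication is open at $(C_1,\dots,C_k)$.

\emph{Step 3: openness.}
Suppose a singular factor does not lower the rank of the preceding product $Q$ in its group. Then $\ker Q$ contains a vector outside the image of that factor. A small rank-one perturbation using this vector makes the factor nonsingular and preserves the product. We may thus assume that each group has exactly $n-r$ singular factors.

A chain of linear maps is a direct sum of interval chains \cite{Gabriel}. Consequently, in suitable bases, each group is $d_{r+1}\cdots d_n$ with identity factors interspersed. Consecutive groups are joined by permutations of the last $n-r$ coordinates. Replace the zero row of $d_i$ by a small row supported in columns $r+1,\dots,i$. The group becomes $I_r\oplus L$, where $L$ is an arbitrary small lower triangular matrix.

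Perturb the three joining permutations into the open Bruhat cell. Up to fixed invertible outer factors, the lower block of the total product now ranges over all products $L_1U_1L_2U_2$ of small lower and upper triangular matrices.

These products include every small matrix $F$. Elimination with partial pivoting gives $F=\Pi'LU$, with $L$ bounded and $U=O(\|F\|)$. Each permutation $\Pi'$ is a product of a lower, an upper and a lower triangular matrix. Rescaling the four resulting factors makes all of them small. The Schur complement identity now proves openness and hence (i).

For (ii), normalize the word by Lemma~\ref{lem:basic}(i) and take residues. Part (i) over $\kk$ gives a neighborhood with radius in $\kk$. Transfer this statement to the original field.
\end{proof}

\section{Proofs of the compression and opening lemmas}\label{app:tame}

Consider a word with product $X=X_{[0,\ell]}$ and the flows \eqref{eq:flow}. They sum to one at each time, and
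\begin{equation}\label{eq:disjoint}
\varphi^c_t(u)\varphi^d_t(u)\le\frac{X(c,d)X(d,c)}{X(c,c)X(d,d)} .
\end{equation}
On some time interval, suppose $\varphi^c_t\ge\beta$ on $A(t)$ and $\varphi^c_t\le\beta'$ outside it. The paths from $a$ to $b$ that leave $A$ and return during this interval have total weight at most
\begin{equation}\label{eq:loop}
C\,\frac{\beta'}{\beta^2}\,\frac{X(a,c)X(c,b)}{X(c,c)},
\end{equation}
where $C$ depends only on $n$ and $\ell$. To see this, let $\Lambda$ be the weight of such excursions from $u\in A(s)$ to $v\in A(t)$. Multiply the three inequalities
\begin{gather*}
X_{[0,s]}(c,u)\,\Lambda\,X_{[t,\ell]}(v,c)\le n\ell\beta'X(c,c),\\
X_{[0,s]}(a,u)X_{[s,\ell]}(u,c)\le X(a,c),\qquad
X_{[0,t]}(c,v)X_{[t,\ell]}(v,b)\le X(c,b),
\end{gather*}
and sum over $s,t,u,v$. An arc from $A(t-1)$ to the complement of $A(t)$ is a \emph{departure}. An arc in the opposite direction is an \emph{arrival}.

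\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Put $N_2=(n^2+1)+(n^2+2)\bigl(n^2+(n^2+1)N_1\bigr)$ and $\kappa=a(c,d)+a(d,c)$. Let $M=n(N_2+2)$ and $g=4^{-M-3}\kappa$.

Take a subword of length $N_2+1$. It involves at most $M$ values of $\ord\varphi^c_t(u)$. Some interval $(b,4b]$, with $b=4^{-j}\kappa$ and $2\le j\le M+2$, contains none of them. Put $A(t)=\{u:\ord\varphi^c_t(u)\le b\}$. This set is nonempty, and it is proper by \eqref{eq:disjoint}. By \eqref{eq:loop}, paths with two departures in the subword have relative weight of order at least $2b-4g\ge g$.

Multiply the departures by nonnegative factors. The contribution of paths with at most one departure is affine in these factors. By Carath\'eodory's theorem, we can preserve this contribution and the sum of the factors while leaving at most $n^2+1$ factors nonzero. The factors are bounded by a standard constant, so the error still has order at least $g$.

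Between the remaining departures, the product is exactly affine in the arrival weights. Carath\'eodory's theorem leaves at most $n^2$ arrivals in each such interval. What remains between them is split. Lemma~\ref{lem:split}(i) therefore shortens the subword to length $N_2$. Repeat this a standard number of times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
The sets $A_c(t)$ are disjoint by \eqref{eq:disjoint}, and at block boundaries they are the clusters. By \eqref{eq:loop}, paths with two departures from the same cluster contribute only $\fm w$. We shall multiply departures by factors in $[0,2]$, leaving the first and last blocks unchanged. Modulo $\fm w$, the total product is affine in the factors belonging to any one cluster.

\emph{Step 1: runs without departures.}
Consider a run of blocks whose departures have all been set to zero. A path outside all clusters at $n+1$ consecutive boundaries repeats a noncritical state, so it contributes only $\fm w$. After the first $n$ blocks of the run, we may therefore delete every arc that does not stay in some $A_c(t)$. Call the remaining part a \emph{pure run}.

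Inside cluster $c$, rescale the states by $X_{[t,\ell]}(u,c)$, making the letters substochastic, and take residues. These scaling factors are units at block boundaries, where we undo the scaling. We obtain a word over $\kk$ whose product is
\[
\Gamma=\Bigl(\bigoplus_c\Gamma_c\Bigr)\oplus0,\qquad\operatorname{rank}\Gamma_c=r_c .
\]
This replacement again changes the total product only modulo $\fm w$.

Between two times separated by two full blocks, the residue product in cluster $c$ is positive. Indeed, the rescaled paths through state $c$ at the middle boundary have unit weight, and those leaving $A_c$ have weight in $\fm$.

For each cluster, both $\liminf|A_c(t)|$ and $\limsup|A_c(t)|$ are attained infinitely often. A late pure run that is long enough therefore contains disjoint intervals, one for each cluster, to which Lemma~\ref{lem:split}(ii) applies. For such a run, $\Gamma+\Gamma Y\Gamma$ is a word of fixed length for all block diagonal $Y$ in a ball of unit radius.

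\emph{Step 2: a regular stretch.}
Take $m=n^2+4$ and consider a stretch of the form
\[
\Gamma_0Z_1(s_1)\Gamma_1\cdots Z_m(s_m)\Gamma_m ,
\]
preceded by $n$ blocks without departures. Here $\Gamma_p=\Gamma_p'\Gamma_p''$ is the product of two pure runs as above. The factor $Z_p(s)$ consists of one block, with departures from cluster $c$ multiplied by $s^c\in[0,1]\cap\kk$, followed by $n$ blocks without departures.

Choose rank factorizations over $\kk$ that respect the clusters:
\[
\Gamma_p'=U_pV_p',\qquad\Gamma_p''=U_p''V_p,\qquad V_p'U_p''=I_r .
\]
Put $S_p=V_{p-1}Z_p(s_p)U_p$. The stretch has product $U_0S_1\cdots S_mV_m$.

The $r\times r$ matrices whose $(c,d)$ block is $\lesssim w(c,d)$ in absolute value form an $\cO$-algebra. Let $\mathcal A$ be its quotient by its multiples by $\fm$. In this finite-dimensional $\kk$-algebra, the off-diagonal blocks form a nilpotent ideal. The diagonal blocks of $S_p$ are invertible and independent of $s_p$. Thus $S_p^{-1}$ depends polynomially on $s_p$ in $\mathcal A$.

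We can vary $\Gamma_p'$ by Step~1, and insert letters between $\Gamma_p'$ and $\Gamma_p''$. This replaces $\Gamma_p$ by $U_p\Lambda_pV_p$, where $\Lambda_p$ is polynomial in the parameters and initially equals $I$. Its admissible first variations include every block diagonal matrix. They also include $V_pMU_p$ for $0\le M\lesssim w$, obtained by inserting $\Gamma_p''M\Gamma_p'$.

We claim that, for some $s_1,\dots,s_m$, the admissible first variations of $\Lambda_0S_1\Lambda_1\cdots S_m\Lambda_m$ fill $\mathcal A$. Otherwise, for each choice of the $s_p$, there is a nonzero functional $\lambda$ that is nonnegative on the polyhedral cone of these variations. Put
\[
\lambda_p(Y)=\lambda(S_1\cdots S_pYS_{p+1}\cdots S_m).
\]
Each $\lambda_p$ vanishes on diagonal blocks and is nonnegative on the matrices $V_pMU_p$. Moreover, $\lambda_p(Y)=\lambda_{p-1}(S_pYS_p^{-1})$.

Fix a functional $\lambda_{p-1}$ with these properties. We show that the vanishing of $\lambda_p$ on diagonal blocks is a nontrivial polynomial condition on $s_p$. Suppose it holds identically. For a cluster $c$, set $s_p^c=0$ and all other components equal to one. Block row $c$ of $S_p$ then has only its diagonal block. Hence $\lambda_{p-1}(S_pY)=0$ for every $Y$ in block $(c,c)$.

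Let $\Pi_c$ denote projection onto cluster $c$, and take $Y=V_p\Pi_cU_{p-1}$. Then $S_pY=V_{p-1}MU_{p-1}$ with $M=Z_p\Gamma_p\Pi_c$. By \eqref{eq:loop}, every entry of the $(d,c)$ block of $M$ is $\asymp w(d,c)$. Thus $\lambda_{p-1}$ vanishes at an interior point of the nonnegative cone in block column $c$, and therefore on that entire block column. As $c$ is arbitrary, $\lambda_{p-1}=0$, a contradiction.

The functional $\lambda_0$ has at most $n^2$ parameters. Given $\lambda_0,s_1,\dots,s_{p-1}$, the allowed $s_p$ lie in a proper algebraic subset. Since $m>n^2$, semialgebraic dimension theory \cite{BCR} shows that some $(s_1,\dots,s_m)$ admits no such functional. This proves the claim.

Robinson's open mapping theorem \cite{Robinson} now applies. In its quantitative form, a polynomial map whose derivative maps a convex parameter cone onto the target covers a ball. The radius depends only on the degree, the coefficient bounds and the covering constant of the derivative. After dividing each block by $w(c,d)$, these bounds are controlled by units. Hence the product $S_1\cdots S_m$ admits every perturbation bounded blockwise by $y_1w$, for some unit $y_1>0$.

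\emph{Step 3: preserving the product.}
Choose $(n^2+1)^n$ disjoint stretches as in Step~2, and call their departure factors the \emph{targets}. Choose $X_T$ after all of them. Initially every factor equals one. We shall install the targets in one stretch while preserving the total product modulo $\fm w$.

For the first cluster, divide the stretches into $n^2+1$ equal groups. Let $F_j$ be the change in the affine part of the product caused by installing that cluster's targets in group $j$. There is a relation $\sum_j\mu_jF_j=0$ with $\max_j|\mu_j|=\mu_{j_*}=1$. In group $j$, replace the factor $1$ by $1+\mu_j(s-1)$, where $s$ is its target. The new factors lie in $[0,2]$, the affine part is unchanged, and group $j_*$ has its target factors.

Repeat inside group $j_*$ for each further cluster. Finally, one stretch has all its targets. Replace its pure runs as in Step~1. The total product becomes
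\[
W=X_{\rm L}U_0S_1\cdots S_mV_mX_{\rm R}\equiv X_0\cdots X_T\pmod{\fm w},
\]
where $X_{\rm L},X_{\rm R}\lesssim w$. Its rank is at most $r$, and its cluster minors show that the rank equals $r$.

\emph{Step 4: arbitrary outer factors.}
For a small unit $y_2>0$, Step~2 realizes $W(I-y_2W)^2$. The realizing word contains the $m+1\ge4$ modified pure runs, each of rank $r$. Write
\[
AWA'=\bigl[A(I-y_2W)^{-1}\bigr]\,\bigl[W(I-y_2W)^2\bigr]\,\bigl[(I-y_2W)^{-1}A'\bigr].
\]
If $|A-I|,|A'-I|\le y_2^2w$, the two outer factors satisfy Lemma~\ref{lem:basic}(ii), because $W\asymp w$. Take $y=y_2^2$.
\end{proof}

\section{Proofs of the main theorem and its corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We now work over $\mathbb R$ and write $X(s,t)$ for the evolution operator of \eqref{eq:ode}. The set $\Sigma$ is a semigroup containing all nonsingular words.

It is closed in $\mathrm{GL}_n$. Indeed, if $P=X(0,1)D$, then $\det D=\det P$ and $D(j,j)\le P(j,j)$. Thus $D^{\pm1}$ and $\int Q\le X(0,1)$ are bounded on compact subsets of $\mathrm{GL}_n$. Reparametrize time to bound $Q$, and use weak compactness.

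\emph{Step 1: reducible evolutions.}
Suppose the directed graph of the entries of $Q$ that are not almost everywhere zero is not strongly connected. Then the evolution is block triangular. Its off-diagonal block is the integral
\[
\int X_{11}(0,t)\,Q_{12}(t)\,X_{22}(t,1)\,dt .
\]
Carath\'eodory's theorem replaces this integral by at most $n^2$ single transfers. Between them, apply (A) in lower dimensions to the diagonal blocks. Hence these evolutions lie in $\cS_{L-1}$ for some $L=L(n)$.

\emph{Step 2: words on the boundary.}
Let $GWH$ be a boundary point of $\Sigma$ in $\mathrm{GL}_n$, with $G,H\in\Sigma$ and $W\in\cS$. In a shortest word for $W$, every $L$ consecutive letters have a strongly connected graph, by Step~1. Every $nL$ consecutive letters therefore have a positive product. The matrix $W$ is not flexible, so Proposition~\ref{prop:key} bounds its length by some $N_0=N_0(n)$.

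\emph{Step 3: nearest points.}
Let $P=X(0,1)D\in\partial\Sigma$ be a nearest point of $\Sigma$ to a matrix $z\notin\Sigma$. For $t\in(0,1)$, put
\[
B=X(t,1)D(P-z)^{\T}X(0,t)\ne0 .
\]
Whenever $X(0,t)(I+Y)X(t,1)D\in\Sigma$, minimality of the distance gives
\begin{equation}\label{eq:ball}
\tr(BY)\ge-C\|Y\|^2 .
\end{equation}
Taking $Y$ diagonal shows that $B$ has zero diagonal.

Call $(i,j)$ \emph{two-sided at $t$} if $Q(i,j)$ has positive integral on both $(t-\delta,t)$ and $(t,t+\delta)$ for every small $\delta>0$. We show that the two-sided pairs never form a strongly connected graph. The argument is a version of Goh's second-order condition \cite{Goh}.

Rescale $Q(i,j)$ so as to add mass $\sigma$ on the left interval and remove mass $\sigma$ on the right interval. This inserts the factors
\[
I+\sigma E_-+\sigma^2G_-+O(\sigma^3),\qquad I-\sigma E_++\sigma^2G_++O(\sigma^3).
\]
As $\delta\to0$, we have $E_\pm\to E_{ij}$ and $G_\pm\to E_{ij}^2/2=0$. Varying each factor separately in \eqref{eq:ball} gives $\tr(BE_\pm)=0$.

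Suppose $B(b,j)=0$. Insert $I+yE_{jb}$ between the two factors, with $y>0$ and $\sigma=\mu y$. Divide \eqref{eq:ball} by $y^2$, and let first $y$ and then $\delta$ tend to zero. We obtain
\[
\mu\tr\bigl(B(E_{ij}E_{jb}-E_{jb}E_{ij})\bigr)\ge-C\qquad\text{for every real }\mu .
\]
Hence $B(b,i)=0$. Starting from $B(b,b)=0$, strong connectivity would force $B=0$. This proves the assertion.

Let $\mathcal Z$ be the closed set of times having no neighborhood on which all subinterval evolutions lie in $\cS$. At a point of $\mathcal Z$, Step~1 shows that the pairs $(i,j)$ whose support contains that point form a strongly connected graph. One of these pairs is not two-sided. Apart from $0$ and $1$, each point of $\mathcal Z$ is therefore an endpoint of a complementary interval of one of finitely many supports. Thus $\mathcal Z$ is countable.

On a compact interval disjoint from $\mathcal Z$, the evolution lies in $\cS_{N_0}$ by Step~2. Since $\cS_{N_0}$ is closed, the same holds when the interval meets $\mathcal Z$ only at its endpoints. Hence $\mathcal Z$ has no isolated points. A countable closed set without isolated points is empty, so $P\in\cS_{N_0}$.

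\emph{Step 4: conclusion.}
Nearest points are dense in the boundary of $\Sigma$. The whole boundary in $\mathrm{GL}_n$ therefore lies in $\cS_{N_0}$.

For any $P\in\Sigma$, the matrices $Px_{12}(-t)$ have constant determinant and eventually have a negative entry. One of them, with $t\ge0$, lies on the boundary. Thus $\Sigma\subseteq\cS_{N_0+1}$.

Every word is a limit of nonsingular words, obtained by adding $\delta I$ to each letter. Closedness of $\cS_{N_0+1}$ proves (A). Proposition~\ref{prop:key} with $L=N_0+1$ proves (B). Finally, apply Lemma~\ref{lem:basic}(i) to the transpose of a column-stochastic element of $\cS$. Every row-stochastic letter is a transposed ECT, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:embed} and~\ref{cor:connect}]
By Goodman's theorem \cite{Goodman}, after a change of time an embeddable matrix solves the Kolmogorov equation with a bounded measurable generator. Factoring out the diagonal part of the generator places the matrix, or its transpose, in $\Sigma$. Theorem~\ref{thm:main} gives the factorization. Conversely, every nonsingular ECT is the exponential of a generator.

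The resulting description is semialgebraic. To compute a valid $N(n)$, use Tarski's decision procedure to test $\cS_{k+1}=\cS_k$ for $k=1,2,\dots$. The theorem guarantees termination, and equality implies $\cS=\cS_k$. One further application of the decision procedure tests the given matrix.

For Corollary~\ref{cor:connect}, replace each product in \eqref{eq:reach} by a product of $N(n)$ ECTs. The set of these products is compact, which proves both assertions.
\end{proof}

\end{document}
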